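# Learnability of Linear Threshold Functions with Known Attribute Noise under Every Smoothed Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackson [1] showed that linear threshold functions over the Boolean cube are weakly learnable with respect to the uniform distribution despite attribute noise, and asked about other distributions and about strong learning. This paper obtains strong learning, for known noise rates, with respect to every $\sigma$-smoothed distribution. Such a distribution draws an instance from an arbitrary unknown source and flips each bit with probability $\sigma$ before the label is assigned. If the attributes are then corrupted independently at known rates of at most $p\le 1/4$, our algorithm finds a linear threshold hypothesis of error $\epsilon$ in time $(n/\epsilon)^{O(1+p/\sigma)}$. No margin or weight bound is assumed, and the distribution need not be a product. For fixed $\sigma$, the time remains polynomial for any fixed $p<1/2$, for known rates that depend on the label and on the attribute's value, and when only a random constant fraction of each instance is visible. The exponent is optimal up to a constant factor: for $\sigma\ge(\ln n)/n$ and $p\le1/4$, polynomially many examples suffice if and only if $p=O(\sigma)$. We also show that the rates must be known, and that smoothing cannot be replaced by a bound on the density.

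## 1 Introduction

A linear threshold function labels a point of the Boolean cube according to the side of a hyperplane on which it lies. Without noise, linear programming learns these functions with respect to any distribution. In the attribute noise model of Shackelford and Volper [2], labels are correct but each bit of the instance may be flipped, and the hypothesis is judged on noiseless instances. At a constant noise rate almost every example is corrupted, so no single example supplies a trustworthy constraint.

Jackson [1] studied this problem for the uniform distribution, using learners with a restricted focus of attention [3]. He obtained error $1/4$ plus a term depending on the noise, and he introduced a context-sensitive model in which noise rates depend on the label. His first open question asks how far beyond the uniform distribution such results extend, in the hope that an answer would lead to strong learning.

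Other early work on attribute noise treats conjunctions, $k$-DNF and classes learnable from low-order Fourier coefficients [4–6]. For linear thresholds under the uniform distribution with known rates, one can correct the Chow parameters for the noise and apply the algorithm of De *et al.* [7]. This takes time $\mathrm{poly}(n)\cdot(1/\epsilon)^{O(\log^2(1/\epsilon))}$, and we know of no better published bound. Recent fully polynomial algorithms for the uniform cube [8, 9] tolerate adversarial changes to a small fraction of the examples, which does not cover attribute noise. For general distributions there are negative results. Independent erasures can make the examples of different halfspaces exponentially close [10], and even decision lists cannot be learned when fewer than half of the attributes are visible [11].

This paper shows that a small amount of randomness in the instances removes these obstacles. In the spirit of smoothed analysis [12], an adversary chooses any distribution, and each bit is then flipped with probability $\sigma$ before the instance is labeled. (Kou and Meka [13] use bit flips in a different way, to relax the benchmark in agnostic learning.) The learner is told $\sigma$ and the noise rates, and nothing else about the distribution. The smoothed distributions are exactly the mixtures, with any number of components, of product distributions whose bit probabilities lie in $[\sigma,1-\sigma]$. Their attributes can be strongly correlated, so the learner cannot expect to model the distribution. They also guarantee no margin.

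For noise rates at most $p\le1/4$ we learn to error $\epsilon$ in time $(n/\epsilon)^{O(1+p/\sigma)}$, and we prove that an exponent of this order is necessary whatever the running time. The algorithm also handles known context-sensitive noise, noise that is correlated within small blocks, random focus of attention, and Markov random fields of bounded degree. Unlike Jackson's main results, ours require the noise rates to be known. We show that this is unavoidable for smoothed distributions.

Our results are based on adding examples in pairs. Let $a$ and $a'$ be independent instances, each multiplied by its label. Then

$$E[\sin(\theta\cdot(a+a'))]=2\,E[\sin(\theta\cdot a)]\,E[\cos(\theta\cdot a)]. \tag{1}$$

Since the cosine is even, the last factor does not depend on the labels. For a smoothed distribution, this factor is negligible at every frequency $\theta$ that the noise makes expensive to measure. Hence (1) can be estimated at all frequencies, even though its first factor cannot. The main step is to show that, for every distribution, estimates of (1) and of its last factor provide cutting planes for the ellipsoid method.

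Several ingredients have precedents. Deconvolution is known to be accurate when the signal's transform decays about as fast as that of the noise [14]. The mean direction of a pair sum is the spatial version of Wilcoxon's signed-rank statistic [15]. Averages of normalized examples, combined with rescaling, underlie the algorithms for classification noise in [16, 17]. Those algorithms select examples according to their position relative to the current hyperplane, which attribute noise conceals. Lemmas 2 and 4 below replace that selection step.

## 2 Preliminaries

### 2.1 Fourier Transform

We take the cube to be $\{-1,1\}^n$ with $n\ge2$. We write $d=n+1$ and $\bar x=(1,x)\in\mathbf R^d$. The class $\mathcal L$ consists of the functions $f(x)=\mathrm{sign}(w\cdot\bar x)$. For the target we may assume that $w\cdot\bar x$ is never zero. Norms are Euclidean, and $i=\sqrt{-1}$.

For a distribution $\mathcal D$ and $\theta\in\mathbf R^n$, define

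$$\hat{\mathcal D}(\theta)=E_{x\sim\mathcal D}[e^{i\theta\cdot x}],\qquad q(\theta)=\sum_{j=1}^n\sin^2\theta_j .$$

When every $\theta_j$ is $0$ or $\pi/2$, the function $e^{i\theta\cdot x}$ is a constant multiple of a parity of order $q(\theta)$. Thus $q$ extends the usual order of a Fourier coefficient to real frequencies. We call $\mathcal D$ *$\alpha$-diffuse* if $|\hat{\mathcal D}(\theta)|\le e^{-\alpha q(\theta)}$ for all $\theta$.

For $0<\sigma\le1/2$, a distribution is *$\sigma$-smoothed* if it results from drawing a point from some distribution on the cube and flipping each bit independently with probability $\sigma$.

**Lemma 1.** *(a) Every $\sigma$-smoothed distribution is $\sigma$-diffuse.*

*(b) Let $\mathcal D$ be a Markov random field on a graph of maximum degree $\Delta$. If the conditional probability of each bit given all the others always lies in $[\sigma,1-\sigma]$, then $\mathcal D$ is $\sigma/(\Delta+1)$-diffuse.*

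*Proof.* Suppose that a bit $x_j$ has mean $\mu$ and $\Pr[x_j=1]\in[\sigma,1-\sigma]$. Then $1-\mu^2\ge4\sigma(1-\sigma)\ge2\sigma$, so

$$|E[e^{i\theta_jx_j}]|^2=1-(1-\mu^2)\sin^2\theta_j\le e^{-2\sigma\sin^2\theta_j}.$$

For (a), condition on the point drawn before smoothing and multiply these bounds. For (b), color the graph properly with $\Delta+1$ colors. Some color class contributes at least $q(\theta)/(\Delta+1)$ to $q(\theta)$. Its bits are independent given the remaining bits, so we again condition and multiply. □

### 2.2 Learning Models

A noiseless example is a pair $(x,f(x))$ with $x\sim\mathcal D$. The learner receives independent noisy examples $(\tilde x,f(x))$. Given $\epsilon,\delta\in(0,1/2]$, it must with probability $1-\delta$ output a hypothesis $h$ such that $\Pr_{\mathcal D}[h\ne f]\le\epsilon$. Our algorithms output members of $\mathcal L$, and our lower bounds allow arbitrary hypotheses.

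In *product attribute noise*, bit $j$ is flipped independently with probability $p_j$. In Jackson's *restricted context-sensitive attribute noise* (RCSAN), bit $j$ has four rates, one for each value of $(x_j,f(x))$. The flips are independent given the example.

We count operations on real numbers. Our estimates need only inverse-polynomial accuracy, and the singular values of our matrices have polynomially bounded logarithms. The usual rounding for the ellipsoid method [18] therefore gives the same bounds on bit complexity.

### 2.3 Restricted Focus of Attention

A $k$-RFA learner [3] sees the label and at most $k$ attributes of its choice in each example. A learner with *random focus* $\beta$ sees each noisy attribute independently with probability $\beta$, and knows which attributes are hidden. Random focus also models data that are missing at random. We work with random focus and return to $k$-RFA in Section 4.

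## 3 Learning from Sums of Pairs

This section makes no smoothness assumption. For later use, we let $\mathcal D$ be any distribution on integer vectors whose coordinates have magnitude at most $2^b$. The cube has $b=0$. Write $a=f(x)\bar x$, and for $\theta\in\mathbf R^d$ define

$$C(\theta)=E[\cos(\theta\cdot\bar x)]=E[\cos(\theta\cdot a)],\qquad F(\theta)=E[f(x)\sin(\theta\cdot\bar x)]=E[\sin(\theta\cdot a)].$$

On query $\theta$, a *$\tau$-accurate pair oracle* returns two numbers in $[-1,1]$. The first is within $\tau$ of $C(\theta)$, and the second is within $\tau$ of the product $F(\theta)C(\theta)$. The errors may be adversarial.

### 3.1 Properties of Pair Sums

Let $y,y'$ be independent copies of a finitely supported random vector in $\mathbf R^{d+1}$, with coordinates numbered from $0$. Assume that $y$ and $y+y'$ are never zero. Put $\gamma(y)=y_0/\|y\|$ and define the vectors

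$$m=E\left[\frac{y+y'}{\|y+y'\|}\right],\qquad s=E\left[\frac{\gamma(y)\,y+\gamma(y')\,y'}{\|y\|+\|y'\|}\right].$$

In the algorithm, $y$ will be a linear image of $a$, and $y_0$ will be a large multiple of the margin of the current hypothesis. Notice that $\gamma(y)y$ is unchanged when $y$ is negated, so $s$ will not depend on the labels.

**Lemma 2.** *(a) If $\omega\cdot y\ge0$ with probability 1, then $\omega\cdot(m-s)\ge0$.*

*(b) $m_0\le1-\Pr[y_0\le0]^2$.*

*(c) $0\le1-s_0\le2E[1-\gamma(y)^2]$.*

*Proof.* For (a), the triangle inequality and $|\gamma|\le1$ give

$$\frac{\omega\cdot y+\omega\cdot y'}{\|y+y'\|}\ \ge\ \frac{\omega\cdot y+\omega\cdot y'}{\|y\|+\|y'\|}\ \ge\ \frac{\gamma(y)\,\omega\cdot y+\gamma(y')\,\omega\cdot y'}{\|y\|+\|y'\|}.$$

For (b), the quantity averaged in $m_0$ is at most 1, and it is at most 0 when $y_0$ and $y'_0$ are both at most 0. For (c), we use $\gamma(y)y_0=\gamma(y)^2\|y\|$ to write

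$$1-s_0=E\left[\frac{(1-\gamma(y)^2)\|y\|+(1-\gamma(y')^2)\|y'\|}{\|y\|+\|y'\|}\right].$$

Both inequalities follow. □

We next express $m$ and $s$ through sines and cosines. Let $\xi\in\mathbf R^{d+1}$ have the standard multivariate Cauchy distribution, whose density $\phi$ is proportional to $(1+\|\xi\|^2)^{-(d+2)/2}$. It can be sampled by dividing a standard Gaussian vector by an independent standard Gaussian scalar. Its characteristic function is $E[\cos(\xi\cdot y)]=e^{-\|y\|}$. With $e_0$ denoting the unit vector in coordinate 0, define

$$S(\xi)=\frac{(d+2)\,\xi}{1+\|\xi\|^2},\qquad W(\xi)=e_0-\xi_0S(\xi).$$

Both vectors have norm at most $d+3$.

**Lemma 3.** *For every fixed $y\ne0$,*

$$y\,e^{-\|y\|}=E[S(\xi)\sin(\xi\cdot y)],\qquad \gamma(y)\,y\,e^{-\|y\|}=E[W(\xi)\cos(\xi\cdot y)].$$

*Proof.* We have $S\phi=-\nabla\phi$. Integration by parts gives $E[S(\xi)\sin(\xi\cdot y)]=y\,E[\cos(\xi\cdot y)]$, which is the first identity. Since $\xi_0S(\xi)$ is bounded, we may differentiate this identity with respect to $y_0$. The result is

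$$(e_0-\gamma(y)y)\,e^{-\|y\|}=E[\xi_0S(\xi)\cos(\xi\cdot y)].$$

Subtracting this from $e_0e^{-\|y\|}=E[e_0\cos(\xi\cdot y)]$ gives the second identity. □

The next lemma depends only logarithmically on the range of lengths of the vectors. This is why no margin will be needed.

**Lemma 4.** *Let $y=Ba$ for a known $(d+1)\times d$ matrix $B$. Suppose that $\|y+y'\|$ and $\|y\|+\|y'\|$ always lie in $[1/R,R]$. Let $\eta\in(0,1)$, $L=2\ln(8R/\eta)$ and $\tau\le\eta/(16(d+3)L)$. Given a $\tau$-accurate pair oracle, we can with probability $1-\delta$ estimate $m$ and $s$ to within $\eta$ in norm, in time $\mathrm{poly}(d,L,1/\eta,\log(1/\delta))$.*

*Proof.* Let $I=[\eta/(8R),\,8R/\eta]$. For every $\rho\in[1/R,R]$,

$$1\ \ge\ \rho\int_Ie^{-t\rho}\,dt\ \ge\ e^{-\eta/8}-e^{-8/\eta}\ \ge\ 1-\eta/4 .$$

The vectors averaged in $m$ and $s$ have norm at most 1. Therefore $m$ and $s$ are within $\eta/4$ of

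$$m^*=\int_IE\big[(y+y')\,e^{-t\|y+y'\|}\big]\,dt,\qquad s^*=2\int_IE\big[\gamma(y)\,y\,e^{-t\|y\|}\big]\,E\big[e^{-t\|y'\|}\big]\,dt,$$

respectively. Choose $t\in I$ with density $1/(Lt)$, and choose independent Cauchy vectors $\xi,\xi'$. Put $\theta=tB^{\mathsf T}\xi$ and $\theta'=tB^{\mathsf T}\xi'$. Applying Lemma 3 to $t(y+y')$ and to $ty$, and then using (1), we obtain

$$m^*=E\big[2L\,S(\xi)\,F(\theta)C(\theta)\big],\qquad s^*=E\big[2L\,W(\xi)\,C(\theta)C(\theta')\big].$$

The vectors inside these expectations have norm at most $2L(d+3)$. By Hoeffding's inequality, the averages of polynomially many independent draws are within $\eta/2$ of $m^*$ and $s^*$ with probability $1-\delta$. Using the oracle's answers in place of the true values changes each draw by at most $4L(d+3)\tau\le\eta/4$. □

### 3.2 Learning $\mathcal L$

**Theorem 1.** *There is a value $\tau=1/\mathrm{poly}(n,b,1/\epsilon)$ such that, for every $\mathcal D$ as above, $\mathcal L$ is learnable to error $\epsilon$ from a $\tau$-accurate pair oracle in time $\mathrm{poly}(n,b,1/\epsilon,\log(1/\delta))$.*

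*Proof.* Let $P$ be the set of $w\in\mathbf R^d$ such that $\|w\|\le1$ and $w\cdot a\ge0$ for every $a$ of positive probability. The system $w\cdot a\ge1$ is feasible, so by Cramer's rule it has a solution of norm $2^{O(d(b+\log d))}$. Scaling this solution shows that $P$ contains a ball of radius $2^{-J}$, for a known integer $J=O(d(b+\log d))$. Set

$$T=8d(d+1)J,\qquad \kappa=\frac{\epsilon^2}{112\,d^3T},\qquad \eta=\frac{\kappa\epsilon^2}{100}.$$

A run of the algorithm maintains an ellipsoid $\{c+Av:\|v\|\le1\}$, which is initially the unit ball. It performs at most $T$ rounds of the following steps.

1. Draw $r$ uniformly from $[-1/(2d^2),\,1/(2d^2)]^d$, and put $u=c+Ar$.
2. For $y=Ba=(u\cdot a/\kappa,\ A^{\mathsf T}a)$, use Lemma 4 to find estimates $\tilde m,\tilde s$ within $\eta$ of $m,s$.
3. If $\tilde m_0\ge1-3\epsilon^2/4$, output $\mathrm{sign}(u\cdot\bar x)$ and stop.
4. Otherwise, delete coordinate 0 of $\tilde m-\tilde s$ and normalize the result to a unit vector $g$. (If the result is zero, abandon the run.) Replace $c$ by $c+Ag/(2d+2)$ and $A$ by $AU$. Here $U$ scales $g$ by $(2d+1)/(2d+2)$ and scales the subspace orthogonal to $g$ by $\sqrt{(d^2-1/4)/(d^2-1)}$.

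We first check that Lemma 4 applies. The singular values of $U$ lie in $[1/2,2]$. Hence those of $A$ always lie in $[2^{-T},2^T]$, and $\|u\|\le2^{T+1}$. Both $a$ and $a+a'$ are nonzero integer vectors, since each has a positive inner product with the target's weight vector. So we may take $R=2^{T+b+4}d/\kappa$. Then $L$ and $1/\tau$ are polynomial in $n$, $b$ and $1/\epsilon$. Assume for now that all estimates succeed.

Any output is correct. If step 3 stops, then $m_0\ge1-\epsilon^2$, and Lemma 2(b) gives $\Pr[u\cdot a\le0]\le\epsilon$.

Call a round *good* if $s_0\ge1-\epsilon^2/4$. To bound the probability of this event, fix $c$, $A$ and $a$, and let $X=u\cdot a/\|A^{\mathsf T}a\|$. Then $X$ is a constant plus the inner product of $r$ with a unit vector. Some coordinate of that unit vector has magnitude at least $d^{-1/2}$, so the density of $X$ is at most $d^3$. Thus

$$E_r[1-\gamma(y)^2]=E_r\left[\frac1{1+(X/\kappa)^2}\right]\le\pi d^3\kappa .$$

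Lemma 2(c) now gives $E_r[1-s_0]\le7d^3\kappa$. By Markov's inequality, a round fails to be good with probability at most $1/(4T)$, whatever happened earlier.

Consider a good round that reaches step 4, and suppose that the current ellipsoid contains $P$. Write $m-s=(z_0,z)$ with $z\in\mathbf R^d$. Since step 3 did not stop, $m_0\le1-\epsilon^2/2$, and so $z_0\le-\epsilon^2/4$. Every $w\in P$ has the form $u+Av$ with $\|v+r\|\le1$. As $\|r\|\le1/(2d)$, we have $\|v\|\le2$. Moreover,

$$(\kappa,v)\cdot y=u\cdot a+(Av)\cdot a=w\cdot a\ge0 .$$

Lemma 2(a) therefore gives

$$v\cdot z\ \ge\ -\kappa z_0\ \ge\ \kappa\epsilon^2/4 .$$

Replacing $z$ by its estimate changes the left side by at most $4\eta<\kappa\epsilon^2/4$. It follows that the run is not abandoned and that $v\cdot g>0$. Consequently $A^{-1}(w-c)=v+r$ lies in

$$K=\{v':\|v'\|\le1,\ g\cdot v'\ge-1/(2d)\}.$$

Step 4 is the standard shallow-cut update for $K$ [18]. To verify it, let $v'\in K$ and $t=g\cdot v'$. The squared norm of $U^{-1}(v'-g/(2d+2))$ is at most

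$$\left(\frac{(2d+2)t-1}{2d+1}\right)^2+(1-t^2)\,\frac{d^2-1}{d^2-1/4}.$$

This expression is convex in $t$ and equals 1 at both $t=-1/(2d)$ and $t=1$. So the new ellipsoid contains $P$. The volume is multiplied by

$$\det U\le\exp\left(-\frac1{2(d+1)}+\frac3{8(d+1)}\right)=\exp\left(-\frac1{8(d+1)}\right).$$

After $T$ good rounds without an output, the ellipsoid would contain $P$ and have at most $e^{-dJ}$ times the volume of the unit ball. This is impossible. Hence every run whose rounds are all good produces an output, and a run has this property with probability at least $3/4$.

Finally, we make up to $\lceil\log_2(2/\delta)\rceil$ runs, and we allow total failure probability $\delta/2$ over all uses of Lemma 4. □

## 4 Attribute Noise

It remains to simulate the pair oracle from noisy examples. Call a noise process *$V$-correctable* if, given $\theta\in\mathbf R^n$ and a noisy example, we can compute in polynomial time a complex number $Y_\theta$ such that for every underlying instance $x$,

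$$E[Y_\theta\mid x]=e^{i\theta\cdot x},\qquad E[\,|Y_\theta|^2\mid x]\le e^{Vq(\theta)}.$$

**Lemma 5.** *(a) An RCSAN process with known rates at most $p<1/2$, observed with random focus $\beta$, is $V$-correctable for $V=\frac1{\beta(1-2p)^2}-1$.*

*(b) Suppose that the attributes are divided into known blocks of size at most $k=O(1)$, and that the blocks are corrupted independently given the example. Suppose also that, for each label, each block has a known invertible transition matrix whose inverse has absolute row sums at most $\Lambda$. (Rows are indexed by the noiseless value of the block.) Then the process is $4k\Lambda^2$-correctable.*

*Proof.* (a) For attribute $j$ and the observed label, let $p^+$ and $p^-$ be the rates that apply when $x_j=1$ and $x_j=-1$. Put $X_j=0$ if the attribute is hidden, and otherwise put

$$X_j=\frac{\tilde x_j+p^+-p^-}{\beta\,(1-p^+-p^-)}.$$

Given $x$, the $X_j$ are independent, $E[X_j]=x_j$, and

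$$E[X_j^2]\le\frac1\beta\left(1+\frac{4p(1-p)}{(1-2p)^2}\right)=1+V .$$

Take $Y_\theta=\prod_j(\cos\theta_j+iX_j\sin\theta_j)$. Its mean is $e^{i\theta\cdot x}$, and its second moment is at most $\prod_j(1+V\sin^2\theta_j)\le e^{Vq(\theta)}$.

(b) Fix a block, and let $H$ be its transition matrix for the observed label. Let $\psi$ be the block's factor of $e^{i\theta\cdot x}$, and let $q'$ be the block's contribution to $q(\theta)$. Then $(H^{-1}\psi)(\tilde x)$ has conditional mean $\psi(x)$. Flipping bit $j$ changes $\psi$ by $2|\sin\theta_j|$ in absolute value, so $\psi$ is everywhere within $2\sqrt{kq'}$ of a constant. Since $H^{-1}$ fixes constant functions, the estimator has variance at most $4k\Lambda^2q'$. Its second moment is thus at most $1+4k\Lambda^2q'$. Now multiply over the blocks. □

**Theorem 2.** *Given $\alpha>0$, the class $\mathcal L$ is learnable with respect to every unknown $\alpha$-diffuse distribution on the cube, despite any known $V$-correctable noise process, in time*

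$$(n/\epsilon)^{O(1+V/\alpha)}\,\mathrm{polylog}(1/\delta).$$

*Proof.* We run the algorithm of Theorem 1, for which $1/\tau=(n/\epsilon)^{O(1)}$. Consider a query $(\theta_0,\theta)$ with $\theta\in\mathbf R^n$, and let $C$ and $F$ be the corresponding true values.

If $\alpha q(\theta)\ge\ln(1/\tau)$, then $|FC|\le|C|\le|\hat{\mathcal D}(\theta)|\le\tau$. We return 0 for both values without drawing any examples.

Otherwise, let $Z=e^{i\theta_0}Y_\theta$. Then

$$E[\mathrm{Re}\,Z]=C,\qquad E[f(x)\,\mathrm{Im}\,Z]=F,\qquad E[|Z|^2]\le e^{Vq(\theta)}\le\tau^{-V/\alpha}.$$

Medians of sample means over $O(\tau^{-2-V/\alpha}\log(1/\delta'))$ fresh examples estimate $C$ and $F$ to within $\tau/2$ with probability $1-\delta'$. We clip both estimates to $[-1,1]$, after which their product is within $\tau$ of $FC$. A union bound over the queries completes the proof. □

Combining Theorem 2 with Lemmas 1 and 5 gives the result stated in the introduction.

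**Corollary 1.** *Given $\sigma$, the class $\mathcal L$ is learnable with respect to every unknown $\sigma$-smoothed distribution, with random focus $\beta$ and despite RCSAN of known rates at most $p<1/2$, in time $(n/\epsilon)^{O(1+V/\sigma)}\,\mathrm{polylog}(1/\delta)$, where $V=\frac1{\beta(1-2p)^2}-1$. This is polynomial for fixed $\sigma$, $\beta$ and $p$. If $p\le1/4$ and $\beta\ge1-2p$, the exponent is $O(1+p/\sigma)$.*

Among $N$ examples, random focus $\beta$ reveals more than $2\beta n$ attributes of some example with probability at most $Ne^{-\beta n/3}$. So for fixed $\sigma,\beta,p$ there is a constant $c>0$ such that, for large $n$ and $\epsilon,\delta\ge2^{-cn}$, the algorithm is a polynomial-time $2\beta n$-RFA learner.

The same argument applies to additive measurement error on integer attributes. Here the errors in different attributes may be arbitrarily correlated.

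**Theorem 3.** *Let $\mathcal D$ be an unknown distribution on integer vectors with coordinates of magnitude at most $2^b$. Suppose that the learner sees $(x+\zeta,f(x))$, where $\zeta\sim\mathcal N$ is independent of $x$ and $\hat{\mathcal N}$ is efficiently computable. If $|\hat{\mathcal D}|\le|\hat{\mathcal N}|^{1/\lambda}$ everywhere, for a known $\lambda>0$, then $\mathcal L$ is learnable in time $(n(b+1)/\epsilon)^{O(1+\lambda)}\,\mathrm{polylog}(1/\delta)$.*

*Proof.* If $|\hat{\mathcal N}(\theta)|\le\tau^\lambda$, answer 0 for both values. Otherwise $Y_\theta=e^{i\theta\cdot(x+\zeta)}/\hat{\mathcal N}(\theta)$ has conditional mean $e^{i\theta\cdot x}$ and magnitude at most $\tau^{-\lambda}$. Proceed as in Theorem 2. □

For example, the hypothesis holds when $x$ is an arbitrary random vector plus an independent perturbation, and the noise is a sum of $\lambda$ further independent copies of that perturbation.

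## 5 Lower Bounds

Each bound in this section exhibits two learning problems for which no single hypothesis is acceptable. If their noisy examples have total variation distance $\mathrm{TV}$, then a learner that succeeds on both with probability $2/3$ needs at least $1/(3\,\mathrm{TV})$ examples.

### 5.1 The Exponent

**Theorem 4.** *Let $p\le1/4$, $\epsilon\le\min(\sigma,1/24)$ and $n\ge\ln(1/\epsilon)/\sigma$. There is a $\sigma$-smoothed distribution $\mathcal D$ with respect to which learning $\mathcal L$ to error $\epsilon$ with probability $2/3$ requires at least*

$$(1/\epsilon)^{\,p/(96\sigma)-3}$$

*examples when each attribute is flipped independently with probability $p$. This holds even if $\mathcal D$ and $p$ are known. The same bound holds if attributes are never flipped but are hidden independently with probability $2p$.*

*Proof.* The construction uses random subset sums as hash functions, as in [19]. Put

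$$k=\left\lfloor\frac{\ln(1/(4\epsilon))}{2\sigma}\right\rfloor,\qquad M=\lfloor e^{pk/6}\rfloor .$$

Then $\ln(1/\epsilon)/(8\sigma)\le k\le\min(n,\epsilon^{-2})$ and $(1-\sigma)^k\ge e^{-2\sigma k}\ge4\epsilon$. We use $k$ attributes, written here as $0/1$ bits. The other attributes are uniform, independent and irrelevant.

Fix $u,v\in\{1,\dots,M\}^k$. For integers $r,t$, let

$$Z_{r,t}=\{z\in\{0,1\}^k:\ u\cdot z=r,\ v\cdot z\in\{t,t+1\}\}.$$

When this set is nonempty, let $\mathcal D_{r,t}$ draw $z$ uniformly from it and smooth $z$ to obtain $x$. Consider the two targets

$$f_\pm(x)=\mathrm{sign}\big((kM+2)(u\cdot x-r)\pm(v\cdot x-t-\tfrac12)\big).$$

They disagree exactly when $u\cdot x=r$. This event has probability at least $\Pr[x=z]\ge4\epsilon$, so no hypothesis has error at most $\epsilon$ for both. Let $\mathrm{TV}_{r,t}$ be the distance between their noisy examples. We will find $u,v,r,t$ for which it is small.

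From now on let $z$ be uniform on all of $\{0,1\}^k$, and let $x$ be its smoothing. Let $\tilde z$ be the result of applying the flips, or the hiding, directly to $z$. Write $Q(o,r,t)=\Pr[\tilde z=o,\ u\cdot z=r,\ v\cdot z=t]$. The event $x=z$ is independent of $z$. Treating this event separately gives

$$\Pr[z\in Z_{r,t}]\cdot\mathrm{TV}_{r,t}\le\sum_o|Q(o,r,t)-Q(o,r,t+1)|+\Pr[z\in Z_{r,t},\ x\ne z,\ u\cdot x=u\cdot z].$$

Every $z$ belongs to exactly two of the sets $Z_{r,t}$. Summing over $r$ and $t$, we find that some nonempty set satisfies

$$\mathrm{TV}_{r,t}\le\frac\Gamma2+\Pr[x\ne z,\ u\cdot x=u\cdot z],\qquad\text{where }\ \Gamma=\sum_{o,r,t}|Q(o,r,t)-Q(o,r,t+1)|. \tag{2}$$

Now choose $u$ and $v$ independently and uniformly. The probability in (2) has expectation at most $1/M$.

To bound $\Gamma$, let $z'$ be a conditionally independent copy of $z$ given $\tilde z$, and put $\Delta=z-z'$. At most $(3kM)^2$ pairs $(r,t)$ contribute to $\Gamma$. Applying the Cauchy–Schwarz inequality conditionally on $\tilde z$ and expanding the squares gives

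$$\Gamma^2\le(3kM)^2\cdot2\big(\Pr[u\cdot\Delta=0,\ v\cdot\Delta=0]-\Pr[u\cdot\Delta=0,\ v\cdot\Delta=1]\big). \tag{3}$$

The distribution of $\Delta$ does not depend on $u$ or $v$. Fix a value of $\Delta$ with at least two nonzero coordinates. Then $\Pr_u[u\cdot\Delta=0]\le1/M$. A sum or difference of two coordinates of $v$ has a triangular distribution, in which consecutive probabilities differ by at most $1/M^2$. Adding independent integer terms preserves this property. So for this $\Delta$, the difference in (3) has expectation at most $1/M^3$.

The coordinates of $\Delta$ are independent. Each is nonzero with probability $2p(1-p)\ge p$ under flips, and with probability $p$ under hiding. If $|\Delta|$ counts the nonzero coordinates, then

$$\Pr[|\Delta|\le1]\le2E[2^{-|\Delta|}]\le2e^{-pk/2}\le2/M^3 .$$

Hence $E[\Gamma^2]\le(3kM)^2\cdot6/M^3$, and the right side of (2) has expectation at most $5k/\sqrt M$. Since $M\ge e^{pk/6}/2$, some choice of $u,v,r,t$ satisfies

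$$\mathrm{TV}_{r,t}\le8\,\epsilon^{\,p/(96\sigma)-2}.$$

The theorem follows because $\epsilon\le1/24$. □

Let $\sigma\ge(\ln n)/n$ and $p\le1/4$ be functions of $n$. Taking $\epsilon=1/n$ in Theorem 4 shows that polynomially many examples suffice only if $p=O(\sigma)$. Conversely, if $p=O(\sigma)$, Corollary 1 gives polynomial time.

### 5.2 Bounded Densities

One might hope to replace smoothing by closeness to the uniform distribution $\mathcal U_n$, in the sense used in boosting. This is not possible.

**Theorem 5.** *Fix $p\in(0,1/2)$. Let $n$ be large and even, and let $\epsilon=1/(3\sqrt n)$. Suppose that the distribution is unknown but has density between $1/2$ and $3/2$ relative to $\mathcal U_n$. Then learning $\mathcal L$ to error $\epsilon$ with probability $2/3$, under product attribute noise of known rate $p$, requires $2^{\Omega(1/\sqrt\epsilon)}$ examples.*

*Proof.* We use Markov's inequality for polynomials in the manner of [20]. Put $N=\lfloor\sqrt n/2\rfloor$ and $k=\lfloor\sqrt{N/40}\rfloor$. Let $P$ be a real polynomial of degree at most $k$, and let $H$ be the maximum of $|P|$ on $[0,N]$. On this interval $|P'|\le2k^2H/N\le H/20$. So at least ten integers in $[1,N]$ satisfy $|P|\ge H/2$, and therefore

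$$|P(0)|\le\frac14\sum_{j=1}^N|P(j)|.$$

By linear programming duality, there are $c_1,\dots,c_N\in[-1/4,1/4]$ such that $P(0)+\sum_jc_jP(j)=0$ for all such $P$.

Let level $j$ consist of the points with $n/2+j$ coordinates equal to 1, and let $\pi_j$ be its probability under $\mathcal U_n$. We have $\pi_0\ge1/\sqrt{2n}$. We also have $\pi_j/\pi_0\ge1-2j^2/n\ge1/2$ for $|j|\le N$. Let $\nu_\pm$ be the signed measure that spreads mass $\pi_0$ evenly over level 0 and, for $1\le j\le N$, mass $\pi_0c_j$ evenly over level $\pm j$. Its density relative to $\mathcal U_n$ is 1 on level 0 and has magnitude at most $1/2$ elsewhere. The average of a parity of order at most $k$ over level $j$ is a polynomial in $j$ of degree at most $k$. So all Fourier coefficients of this density of order at most $k$ vanish.

The first problem uses $\mathcal U_n$ and labels the levels $j\ge0$ positive. The second uses the distribution $\mathcal U_n-\nu_++\nu_-$ and labels the levels $j>0$ positive. The distributions agree on level 0, whose probability exceeds $2\epsilon$, so no hypothesis is acceptable for both.

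The measures of the positive examples differ by $\nu_+$, and those of the negative examples differ by $\nu_-$. The noise multiplies each Fourier coefficient of order $j$ by $(1-2p)^j$. Parseval's identity and the Cauchy–Schwarz inequality now give $\mathrm{TV}\le(1-2p)^k$, where $k=\Theta(1/\sqrt\epsilon)$. □

### 5.3 Unknown Rates

**Theorem 6.** *Fix $p\in(0,1/2)$. Suppose that all attributes have the same noise rate, known only to be either $0$ or $p$. Then learning $\mathcal L$ to error $1/5$ with probability $2/3$, with respect to an unknown $1/4$-smoothed distribution, requires $2^{\Omega(n)}$ examples.*

*Proof.* Let $\rho=1-2p$, and let $\Pi_j$ be the product distribution in which every bit has mean $\rho^j/2$. The first problem has distribution $(\Pi_0+\Pi_1)/2$ and noise rate $p$. The second has distribution $(\Pi_1+\Pi_2)/2$ and no noise. Both distributions are $1/4$-smoothed. In each problem, the target is positive when $\sum_jx_j$ exceeds the midpoint of its means under the two components.

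Noise of rate $p$ turns $\Pi_j$ into $\Pi_{j+1}$. By Hoeffding's inequality, up to total variation distance $2^{-\Omega(n)}$, both problems present an equal mixture of positive examples from $\Pi_1$ and negative examples from $\Pi_2$. However, noiseless instances from $\Pi_1$ are almost all negative in the first problem and almost all positive in the second. So the two errors of any hypothesis sum to at least $1/2-2^{-\Omega(n)}$. □

## 6 Further Work

Theorem 4 forces the exponent $p/\sigma$ on $1/\epsilon$, whereas our algorithm also pays it on $n$. Is time $\mathrm{poly}(n)\cdot(1/\epsilon)^{O(1+p/\sigma)}$ possible? For constant error, this would allow smoothing as weak as $\sigma=1/\log n$.

We have not determined the correct exponent as $p$ approaches $1/2$ or as $\beta$ approaches $0$. In particular, what is the smallest focus of attention that permits efficient learning with respect to all smoothed distributions?

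Lemma 5(b) allows the noise to depend on several attributes, provided that the contexts form disjoint blocks. It would be interesting to know when overlapping contexts give a correctable process.

Finally, the example in Theorem 6 has almost no probability near the target hyperplane. Can unknown rates be tolerated when the target is not nearly constant on some substantial component of the distribution?
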